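# Rewriting between Two Ontologies: from $\mathcal{EL}$ to a Rice Theorem for Data Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ontology-mediated query (OMQ) without a useful rewriting can still be approximated by a query that returns all of its answers, and only answers of a second, more liberal OMQ. We study this task for atomic queries. If both ontologies are formulated in $\mathcal{EL}$, then the existence of first-order and of linear Datalog approximations is decidable. Our main result concerns the case where the first ontology may use disjunction. For one fixed $\mathcal{EL}$-OMQ as the upper bound, the pairs that can be approximated by a union of conjunctive queries are recursively inseparable from those for which every approximation is PTime-hard. A Rice theorem follows: for disjunctive lower bounds and $\mathcal{EL}$ upper bounds, every non-trivial property that is invariant under first-order equivalence of the approximation problems is undecidable. The same holds for finite promise constraint satisfaction problems that are solvable in polynomial time.

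## 1 Introduction

Query rewriting makes it possible to answer an ontology-mediated query (OMQ) with an ordinary database system, and much is known about when rewritings exist. For the description logic $\mathcal{EL}$, rewritability into first-order logic (FO) is ExpTime-complete, for atomic queries (AQs) and for conjunctive queries (CQs) [4, 5]. Lutz and Sabellek [19] proved a decidable trichotomy: each such OMQ is FO-rewritable, or NL-complete and rewritable into linear Datalog, or PTime-complete. FO-rewritability remains decidable when the ontology uses disjunction [3, 10].

Our starting point is a feature of the algorithm by which Hansen and Lutz [13] rewrite rooted CQs under $\mathcal{EL}$-ontologies. They pass to an AQ and process it with *two* TBoxes. One drives backwards chaining, while a stronger one determines which parts of a query may be dropped. The output is thus complete for one OMQ and sound for another. They need this only for the pairs produced by their reduction, but the task makes sense in general: given OMQs $Q_1\subseteq Q_2$, find a simple query $P$ with $Q_1\subseteq P\subseteq Q_2$. We call $P$ an *interpolant*. For example, take the ontology

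$$
\begin{aligned}
\exists\mathsf{hasParent}.\mathsf{Risk}&\sqsubseteq\mathsf{Risk}, &\mathsf{Risk}\sqcap\exists\mathsf{hasTest}.\mathsf{Abnormal}&\sqsubseteq\mathsf{Urgent},\\
\mathsf{Risk}&\sqsubseteq\mathsf{Monitor}, &\exists\mathsf{hasTest}.\mathsf{Abnormal}&\sqsubseteq\mathsf{Monitor},
\end{aligned}
$$

where $\mathsf{Urgent}$ and $\mathsf{Monitor}$ do not occur in the data. Neither $\mathsf{Urgent}(x)$ nor $\mathsf{Monitor}(x)$ is FO-rewritable. Yet the CQ that asks for an abnormal test finds all urgent cases, and only patients who need monitoring.

We ask whether the effective classification of OMQs extends to pairs of OMQs. We first take the lower OMQ $Q_1$ from $(\mathcal{EL},\mathrm{AQ})$. The existence of an FO-interpolant is then ExpTime-complete, even if $Q_2$ is formulated in $\mathcal{ELU}$, the extension of $\mathcal{EL}$ with disjunction. If both OMQs use $\mathcal{EL}$, then the existence of a linear Datalog interpolant is decidable too, although the trichotomy fails unless NC = PTime.

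We then admit disjunction in $Q_1$ and prove our main result. There is a fixed OMQ $Q^*$ from $(\mathcal{EL},\mathrm{AQ})$ such that, given $Q\subseteq Q^*$ from $(\mathcal{ELU},\mathrm{AQ})$, no algorithm can distinguish between the following cases:

1. some union of tree-shaped CQs is an interpolant for $(Q,Q^*)$;
2. every interpolant for $(Q,Q^*)$ is PTime-hard.

As $Q^*$ is itself an interpolant in PTime, these are the two extremes, and the consequences reach well beyond FO. Interpolant existence is undecidable for linear Datalog and for unions of conjunctive regular path queries. It is undecidable for each of L, NL and NC, unless that class equals PTime. More generally, *every* non-trivial complexity property of pairs with an $\mathcal{ELU}$ lower and an $\mathcal{EL}$ upper bound is undecidable, in a sense made precise in Section 5. The gap and this Rice theorem carry over to tractable promise constraint satisfaction problems (PCSPs).

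Full proofs are given in the appendix.

**Related Work.** Bounding an OMQ from below and above is an established technique [12, 24]. Separation problems have been studied for modal fixpoint logics [16], where the problem is decidable and close in spirit to our Theorem 1. Through the connection between OMQs and CSPs [3], pairs of OMQs correspond to PCSPs [2]. FO-definability is decidable for finite CSPs [17], and Mottet [21] characterized the FO-solvable PCSPs. The closest undecidability results are due to Larrauri [18]. They concern solvability by the relaxations BLP, AIP and BLP+AIP and the existence of certain polymorphisms, rather than membership in complexity classes. We are not aware of an earlier inseparability result for the first-order and the PTime-hard case.

Two ideas in our main proof are borrowed. Contractibility of loops was used as a source of undecidability in distributed computing [11, 14], and comparing the stages of an inductive definition goes back to Moschovakis [20]. The use of pathwidth in Theorem 2 follows [9, 19].

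## 2 Preliminaries

*$\mathcal{EL}$-concepts* are built from $\top$ and concept names using $C\sqcap D$ and $\exists r.C$, and *$\mathcal{ELU}$-concepts* may also use $C\sqcup D$. A *TBox* is a finite set of inclusions $C\sqsubseteq D$; see [1] for the semantics. In an $\mathcal{EL}$-TBox, a disjunction on the left-hand side abbreviates several inclusions. An *ABox* is a finite set of assertions $A(a)$, $r(a,b)$ and $\top(a)$. For a finite signature $\Sigma$, the $\Sigma$-ABoxes are thus just the finite $\Sigma$-structures.

A *query* $P$ assigns a set $P(\mathcal A)\subseteq\mathsf{Ind}(\mathcal A)$ of individuals to each $\Sigma$-ABox $\mathcal A$. We write $P\subseteq P'$ if $P(\mathcal A)\subseteq P'(\mathcal A)$ for all $\mathcal A$. An OMQ $Q=(\mathcal T,\Sigma,A(x))$ is the query that returns the individuals that satisfy $A$ in all models of $\mathcal A$ and $\mathcal T$. It is from $(\mathcal L,\mathrm{AQ})$ if $\mathcal T$ is an $\mathcal L$-TBox. Answers to OMQs are preserved under homomorphisms. A Datalog program is *linear* if each rule body has at most one intensional atom.

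A *tree* is an ABox that forms a directed tree without multi-edges. It *matches at $a$* in $\mathcal A$ if it has a homomorphism to $\mathcal A$ that sends the root to $a$, and it *satisfies $Q$* if its root is an answer to $Q$. A *tUCQ* is a finite disjunction of trees, read as CQs. A *prefix* of a tree is its restriction to a non-empty set of nodes that is closed under parents.

Let $\mathsf{sub}(Q)$ consist of $A$, the concept names in $\Sigma$, and the subconcepts of $\mathcal T$. For $Q$ from $(\mathcal{EL},\mathrm{AQ})$, let $\mathsf{con}_{\mathcal A}(a)$ be the set of $D\in\mathsf{sub}(Q)$ with $\mathcal A,\mathcal T\models D(a)$. It can be computed in polynomial time and has the following standard properties [1, 5].

- **(F1)** $D\in\mathsf{con}_{\mathcal A}(a)$ iff $D$ is entailed at the root of some tree that matches at $a$.
- **(F2)** $\mathsf{con}_{\mathcal A}(a)$ consists of those $D\in\mathsf{sub}(Q)$ that follow under $\mathcal T$ from the conjunction of all $B$ with $B(a)\in\mathcal A$ and all $\exists r.\sqcap\,\mathsf{con}_{\mathcal A}(b)$ with $r(a,b)\in\mathcal A$.

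For $Q$ from $(\mathcal{ELU},\mathrm{AQ})$, a *type* is the set of concepts from $\mathsf{sub}(Q)$ that hold at an element of a model of $\mathcal T$. The *template* $\mathcal B_Q$ is the $\Sigma$-ABox whose individuals are the types. It contains $B(t)$ if $B\in t$, and it contains $r(t,t')$ if $C\in t'$ implies $\exists r.C\in t$ for all $\exists r.C\in\mathsf{sub}(Q)$. The template is computable in exponential time and has the following property [3].

- **(F3)** A map $h$ is a homomorphism from $\mathcal A$ to $\mathcal B_Q$ iff $\mathcal A$ and $\mathcal T$ have a model in which each individual $a$ has type $h(a)$.

An *$(\mathcal L_1,\mathcal L_2)$-pair* consists of OMQs $Q_1\subseteq Q_2$ over the same $\Sigma$, with $Q_i$ from $(\mathcal L_i,\mathrm{AQ})$. It defines a promise problem: $(\mathcal A,a)$ is a *yes-instance* if $a\in Q_1(\mathcal A)$ and a *no-instance* if $a\notin Q_2(\mathcal A)$. Reductions between promise problems are first-order many-one reductions [15] that preserve both kinds of instance. If a pair is hard for a complexity class, then so is each of its interpolants.

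A *path system* is a tuple $\mathcal P=(V,R,\mathsf{src},\mathsf{tgt})$ with $V$ finite, $R\subseteq V^3$ and $\mathsf{src},\mathsf{tgt}\in V$. Its *accessible* nodes form the least set that contains $\mathsf{src}$, and contains $a$ whenever it contains $b$ and $c$ for some $(a,b,c)\in R$. We call $\mathcal P$ *solvable* if $\mathsf{tgt}$ is accessible. Solvability is PTime-complete under first-order reductions [8, 15].

## 3 Horn Lower Bounds

When $Q_1$ is from $(\mathcal{EL},\mathrm{AQ})$, its answers are witnessed by trees. One may therefore ask how much of such a tree is needed to satisfy $Q_2$. For FO-interpolants, the relevant measure is depth.

**Theorem 1.** *Every $(\mathcal{EL},\mathcal{ELU})$-pair has a tUCQ-interpolant or is NL-hard. Deciding whether such a pair has an FO-interpolant is ExpTime-complete.*

For linear Datalog, the measure is the *rank*, or Strahler number. A leaf has rank $0$. If the maximal rank among the children of a node is $h$, then the node has rank $h$ if this maximum is attained once, and $h+1$ otherwise. The rank of a tree is that of its root.

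**Theorem 2.** *An $(\mathcal{EL},\mathcal{EL})$-pair $(Q_1,Q_2)$ has a linear Datalog interpolant iff there is a $k$ such that every tree that satisfies $Q_1$ has a prefix of rank at most $k$ that satisfies $Q_2$. This condition is decidable.*

If $Q_1=Q_2$, then the absence of a linear Datalog interpolant implies PTime-hardness [19]. Pairs behave differently.

*Example 1.* Let $\Sigma=\{Z,\ell,r,e\}$, $Q_1=(\mathcal T_1,\Sigma,A(x))$ and $Q_2=(\mathcal T_2,\Sigma,B(x))$, where

$$
\begin{aligned}
\mathcal T_1=\{&Z\sqsubseteq A,\quad \exists e.A\sqsubseteq A',\quad \exists\ell.A'\sqcap\exists r.A'\sqsubseteq A\sqcap A'\},\\
\mathcal T_2=\{&Z\sqcup B_2\sqsubseteq B,\quad \exists e.\top\sqsubseteq Y,\quad \exists\ell.Y\sqcap\exists r.Y\sqsubseteq B\sqcap Y,\\
&\exists e.B\sqcup\exists\ell.B_1\sqcup\exists r.B_1\sqsubseteq B_1,\quad (\exists\ell.B_1\sqcap\exists r.B_1)\sqcup\exists\ell.B_2\sqcup\exists r.B_2\sqsubseteq B_2\}.
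\end{aligned}
$$

A *block* is obtained from a tree with at least two leaves, in which every inner node has one $\ell$-child and one $r$-child, by giving each leaf an $e$-child, called an *exit*. Both OMQs return the instances of $Z$. In addition, $Q_1$ returns the root of a block if all its exits are answers. $Q_2$ returns the root of any block, and also the root of a partial block that branches to two exits that are answers.

**Proposition 1.** *The OMQs of Example 1 have an interpolant in LogCFL, but none in linear Datalog. In particular, the pair is not PTime-hard unless NC = PTime.*

## 4 Disjunctive Lower Bounds

We reduce from the following problem. A *frame* $F=(H,L_1,L_2,U_1,U_2)$ consists of a finite undirected graph $H$, with a loop at every vertex, and four sets of vertices. A *filling* of $F$ is a map $f:\{0,\dots,m\}^2\to V(H)$, for some $m\ge0$, such that

- $f(i_1,i_2)$ and $f(j_1,j_2)$ are adjacent whenever $|i_1-j_1|\le1$ and $|i_2-j_2|\le1$;
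- for $d\in\{1,2\}$, we have $f(i_1,i_2)\in L_d$ if $i_d=0$, and $f(i_1,i_2)\in U_d$ if $i_d=m$.

A filling is a discrete disc with a prescribed boundary. The next lemma is a form of the undecidability of loop contractibility.

**Lemma 1.** *It is undecidable whether a given frame has a filling.*

We can now state the main result.

**Theorem 3.** *There is an OMQ $Q^*$ from $(\mathcal{EL},\mathrm{AQ})$ such that, given a frame $F$, one can compute an OMQ $Q_F\subseteq Q^*$ from $(\mathcal{ELU},\mathrm{AQ})$ with the following properties:*

1. *if $F$ has a filling, then $(Q_F,Q^*)$ has a tUCQ-interpolant;*
2. *otherwise, $(Q_F,Q^*)$ is PTime-hard.*

The OMQ $Q^*$ will solve path systems, and a countermodel for $Q_F$ will be a colouring of triples of nodes. Two requirements have to be met. For Point 2, a colouring of *any* solvable path system must contain a filling, although a path system has no built-in grid or order. For Point 1, a filling must yield a colouring of *any* ABox on which $Q^*$ needs many rounds of derivation, including ABoxes that encode no path system.

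Fix a frame $F$. The set of *colours* is $\Gamma=V(H)\uplus\{-2,-1,1,2\}$. A vertex of $H$ has *level* $0$, and a number is its own level. A *colouring* of a path system is a map $\chi:V^3\to\Gamma$, and we write $\lambda(a,b,c)$ for the level of $\chi(a,b,c)$. A *context* $u$ is a triple over $V$ with one entry left open, and $u[a]$ is the result of inserting $a$ there. Put

$$a\ll a'\quad\text{if}\quad\lambda(u[a'])\ge\lambda(u[a])+2\ \text{ for some context }u.$$

**Definition 1 (Admissible colouring).** A colouring $\chi$ is *admissible* if the following hold for all nodes.

- **(C1)** If $a\ll a'$, then $\lambda(u[a])\le\lambda(u[a'])$ for every context $u$.
- **(C2)** There is no $a$ with $a\ll\mathsf{src}$, and no $(a,b,c)\in R$ with $b\ll a$ and $c\ll a$.
- **(C3)** $\lambda(a,b,\mathsf{src})\le0\le\lambda(a,b,\mathsf{tgt})$.
- **(C4)** If $\lambda(a,b,c)=\lambda(a',b',c')=0$, $|\lambda(a',b,c)|\le1$ and $|\lambda(a,b',c)|\le1$, then $\chi(a,b,c)$ and $\chi(a',b',c')$ are adjacent in $H$.
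- **(C5)** If $\lambda(a_1,a_2,c)=0$ and $d\in\{1,2\}$, then $a_d=\mathsf{src}$ implies $\chi(a_1,a_2,c)\in L_d$, and $a_d=\mathsf{tgt}$ implies $\chi(a_1,a_2,c)\in U_d$.

Intuitively, every node has a derivation time, and $a\ll a'$ says that $a$ is derived much earlier than $a'$. The level of a triple indicates coarsely where its three times lie relative to a plane, and on that plane the colouring has to display a filling.

**Lemma 2.** *If some solvable path system has an admissible colouring, then $F$ has a filling.*

We next construct the OMQs. Let $I=\{0,\dots,8\}$. For a tuple $x$ indexed by $I$ and $\tau\in I^3$, write $x_\tau=(x_{\tau_1},x_{\tau_2},x_{\tau_3})$. The signature $\Sigma$ contains a concept name $G$, a role name $r$, and role names $r_\tau,s_\tau$ for all $\tau\in I^3$. Set $Q^*=(\mathcal T^*,\Sigma,B(x))$, where $\mathcal T^*$ consists of

$$
\top\sqsubseteq X_0,\qquad G\sqcap X_2\sqcap X_3\sqsubseteq X_1,\qquad\exists r.X_8\sqsubseteq B,
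$$
$$
\exists r_\tau.Y_j\sqsubseteq X_{\tau_j},\qquad\exists s_\tau.X_{\tau_j}\sqsubseteq Y_j\qquad(\tau\in I^3,\ 1\le j\le3).
$$

A path system $\mathcal P$ is represented by an ABox $\mathcal A_{\mathcal P}$. Its individuals are a root $o$, the *triples* $y\in V^3$, and the *tuples* $x\in V^I$ with $x_0=\mathsf{src}$ and $x_8=\mathsf{tgt}$. For every tuple $x$ and every $\tau\in I^3$, it contains

$$r(o,x),\qquad r_\tau(x,x_\tau),\qquad s_\tau(x_\tau,x),\qquad\text{and }G(x)\text{ if }(x_1,x_2,x_3)\in R.$$

Here $X_i(x)$ expresses that $x_i$ is accessible, and $Y_j(y)$ that $y_j$ is.

A violation of (C1)–(C5) involves at most seven nodes besides $\mathsf{src}$ and $\mathsf{tgt}$, so it is visible in a single tuple. To describe such violations, we use the path systems $\mathcal P_0=(I,\emptyset,0,8)$ and $\mathcal P_1=(I,\{(1,2,3)\},0,8)$. Take fresh concept names $A$, $E$, $C_\gamma$, $M_{\tau,\gamma}$ and $\overline M_{\tau,\gamma}$, for $\gamma\in\Gamma$ and $\tau\in I^3$. For $\xi:I^3\to\Gamma$, let $D_\xi$ be the conjunction of the concepts

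$$M_{\tau,\xi(\tau)}\sqcap\exists r_\tau.C_{\xi(\tau)}\qquad(\tau\in I^3).$$

Set $Q_F=(\mathcal T_F,\Sigma,A(x))$, where $\mathcal T_F$ extends $\mathcal T^*$ with

$$
\begin{aligned}
&(1)\quad\top\sqsubseteq\textstyle\bigsqcup_{\gamma\in\Gamma}C_\gamma\\
&(2)\quad\top\sqsubseteq M_{\tau,\gamma}\sqcup\overline M_{\tau,\gamma}&&\text{for all }\tau,\gamma\\
&(3)\quad\exists r_\tau.(C_\gamma\sqcap\exists s_\tau.\overline M_{\tau,\gamma})\sqsubseteq E&&\text{for all }\tau,\gamma\\
&(4)\quad D_\xi\sqsubseteq E&&\text{if $\xi$ is not admissible for }\mathcal P_0\\
&(5)\quad G\sqcap D_\xi\sqsubseteq E&&\text{if $\xi$ is not admissible for }\mathcal P_1\\
&(6)\quad B\sqcap\exists r.E\sqsubseteq A.
\end{aligned}
$$

The name $M_{\tau,\gamma}$ records that there is an $s_\tau$-predecessor of colour $\gamma$, and $E$ signals an error.

**Lemma 3.** *We have $Q_F\subseteq Q^*$. For every path system $\mathcal P$:*

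1. *$o\in Q^*(\mathcal A_{\mathcal P})$ iff $\mathcal P$ is solvable;*
2. *if $\mathcal P$ is solvable and has no admissible colouring, then $o\in Q_F(\mathcal A_{\mathcal P})$.*

The map $\mathcal P\mapsto(\mathcal A_{\mathcal P},o)$ is first-order definable, so Lemmas 2 and 3 give Point 2 of Theorem 3.

For Point 1, let $f:\{0,\dots,m\}^2\to V(H)$ be a filling and put $k=100m+99$. For $q\in\{0,\dots,k\}^3$, define $\sigma(q)=q_1+q_2+2q_3-2k$ and

$$
\chi_f(q)=\begin{cases}
-2&\text{if }\sigma(q)<-36\\
-1&\text{if }-36\le\sigma(q)<-12\\
f(\lfloor q_1/100\rfloor,\lfloor q_2/100\rfloor)&\text{if }-12\le\sigma(q)<12\\
1&\text{if }12\le\sigma(q)<36\\
2&\text{if }36\le\sigma(q).
\end{cases}
$$

We will colour an individual by applying $\chi_f$ to the times at which $Y_1,Y_2,Y_3$ are derived there. In an arbitrary ABox, a role assertion bounds these times in one direction only, and only up to an error of one. This suffices because all coefficients of $\sigma$ are positive. Inequalities between vectors are read componentwise.

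**Lemma 4.** *Let $p\in\{0,\dots,k\}^I$ with $p_0=0$ and $p_8\ge k-1$, and let $\xi:I^3\to\Gamma$. Suppose that for each $\tau\in I^3$ there are $q^-,q^+\in\{0,\dots,k\}^3$ with*

$$q^--1\le p_\tau\le q^++1\qquad\text{and}\qquad\chi_f(q^-)=\chi_f(q^+)=\xi(\tau).$$

*Then $\xi$ is admissible for $\mathcal P_0$. If $p_1\le\max(p_2,p_3)+1$, then it is also admissible for $\mathcal P_1$.*

**Lemma 5.** *If $F$ has a filling, then there is a tUCQ $\varphi\subseteq Q^*$ such that every $\Sigma$-ABox $\mathcal A$ can be expanded, by interpreting the concept names outside $\Sigma$, to a model $\mathcal I$ of $\mathcal T_F$ with $B^{\mathcal I}=Q^*(\mathcal A)$ and $A^{\mathcal I}=\varphi(\mathcal A)$.*

This model shows that $Q_F\subseteq\varphi$, which completes the proof of Theorem 3.

## 5 Consequences

Two promise problems are *equivalent* if each has a first-order reduction to the other. A promise problem is *proper* if it has both a yes-instance and a no-instance. A *complexity property* is a class of promise problems that is closed under equivalence. Theorem 3 separates the least from the greatest degree of proper problems in PTime, and this yields an analogue of Rice's theorem.

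**Theorem 4.** *If a complexity property holds for some proper $(\mathcal{ELU},\mathcal{EL})$-pair and fails for another, then it is undecidable whether it holds for a given $(\mathcal{ELU},\mathcal{EL})$-pair.*

For concrete target languages, the upper OMQ can be kept fixed.

**Corollary 1.** *Let $\mathcal Q$ be a class of queries that contains all tUCQs and satisfies one of the following conditions:*

1. *the data complexity of $\mathcal Q$ lies in a class that is closed under first-order reductions and does not contain PTime;*
2. *each query in $\mathcal Q$ has monotone circuits of bounded fan-in and polylogarithmic depth.*

*Then it is undecidable, given $Q\subseteq Q^*$ from $(\mathcal{ELU},\mathrm{AQ})$, whether $(Q,Q^*)$ has an interpolant in $\mathcal Q$.*

Condition 1 covers $\mathrm{AC}^0$, and it covers each of L, NL and NC unless that class equals PTime. Condition 2 covers linear Datalog, whose evaluation is a reachability problem that can be solved by repeated squaring. It therefore also covers unions of conjunctive two-way regular path queries. No complexity-theoretic assumption is needed for these languages.

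The construction also applies to a single OMQ. Call an individual a *possible answer* to $(\mathcal T,\Sigma,A(x))$ on $\mathcal A$ if it satisfies $A$ in some model of $\mathcal A$ and $\mathcal T$.

**Corollary 2.** *For OMQs from $(\mathcal{ALC},\mathrm{AQ})$, it is undecidable whether some FO-query returns, on every consistent $\Sigma$-ABox, all certain answers and only possible answers.*

Finally, let $\mathbb A\to\mathbb B$ be finite relational structures, where the arrow denotes the existence of a homomorphism. The problem $\mathrm{PCSP}(\mathbb A,\mathbb B)$ has as yes-instances the finite structures $\mathbb I$ with $\mathbb I\to\mathbb A$, and as no-instances those with $\mathbb I\not\to\mathbb B$.

**Theorem 5.**

1. *There is a finite structure $\mathbb A^*$ with $\mathrm{CSP}(\mathbb A^*)$ in PTime such that, given a frame $F$, one can compute a finite $\mathbb B_F$ with $\mathbb A^*\to\mathbb B_F$ for which $\mathrm{PCSP}(\mathbb A^*,\mathbb B_F)$ is solved by an FO-sentence if $F$ has a filling, and is PTime-complete otherwise.*
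2. *If a complexity property distinguishes two proper finite PCSPs that are solvable in polynomial time, then it is undecidable whether it holds for a given finite PCSP.*

## 6 Conclusion

Computing rewritings with two TBoxes can be made complete and terminating for AQs when the lower TBox is formulated in $\mathcal{EL}$ and the upper one in $\mathcal{ELU}$. With disjunction in the lower TBox, no algorithm can even distinguish the cases that plain SQL can handle from the PTime-hard ones. Several questions about Horn lower bounds remain open. We have not determined the exact complexity of the decision problem in Theorem 2, nor whether it stays decidable with inverse roles or with disjunction in the upper TBox. In view of Proposition 1, it would also be interesting to know which complexities between NL and PTime are realized by $(\mathcal{EL},\mathcal{EL})$-pairs.

## References

1. Baader, F., Horrocks, I., Lutz, C., Sattler, U.: An Introduction to Description Logic. Cambridge University Press (2017)
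2. Barto, L., Bulín, J., Krokhin, A., Opršal, J.: Algebraic approach to promise constraint satisfaction. J. ACM 68(4) (2021)
3. Bienvenu, M., ten Cate, B., Lutz, C., Wolter, F.: Ontology-based data access: A study through disjunctive datalog, CSP, and MMSNP. ACM Trans. Database Syst. 39(4) (2014)
4. Bienvenu, M., Hansen, P., Lutz, C., Wolter, F.: First order-rewritability and containment of conjunctive queries in Horn description logics. In: Proc. of IJCAI (2016)
5. Bienvenu, M., Lutz, C., Wolter, F.: First order-rewritability of atomic queries in Horn description logics. In: Proc. of IJCAI (2013)
6. Boone, W.W.: The word problem. Ann. of Math. 70 (1959)
7. Colcombet, T., Löding, C.: Regular cost functions over finite trees. In: Proc. of LICS (2010)
8. Cook, S.A.: An observation on time-storage trade off. J. Comput. Syst. Sci. 9(3) (1974)
9. Dalmau, V.: Linear datalog and bounded path duality of relational structures. Log. Methods Comput. Sci. 1(1) (2005)
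10. Feier, C., Kuusisto, A., Lutz, C.: Rewritability in monadic disjunctive datalog, MMSNP, and expressive description logics. In: Proc. of ICDT (2017)
11. Gafni, E., Koutsoupias, E.: Three-processor tasks are undecidable. SIAM J. Comput. 28(3) (1999)
12. Haga, A., Lutz, C., Sabellek, L., Wolter, F.: How to approximate ontology-mediated queries. In: Proc. of KR (2021)
13. Hansen, P., Lutz, C.: Computing FO-rewritings in EL in practice: from atomic to conjunctive queries. In: Proc. of ISWC (2017), arXiv:1804.06907
14. Herlihy, M., Rajsbaum, S.: The decidability of distributed decision tasks. In: Proc. of STOC (1997)
15. Immerman, N.: Descriptive Complexity. Springer (1999)
16. Jung, J.C., Kołodziejski, J.: Modal separation of fixpoint formulae. In: Proc. of STACS (2025)
17. Larose, B., Loten, C., Tardif, C.: A characterisation of first-order constraint satisfaction problems. Log. Methods Comput. Sci. 3(4) (2007)
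18. Larrauri, A.: Ineffectiveness for search and undecidability of PCSP meta-problems. arXiv:2504.04639 (2025)
19. Lutz, C., Sabellek, L.: A complete classification of the complexity and rewritability of ontology-mediated queries based on the description logic EL. Artif. Intell. 308 (2022)
20. Moschovakis, Y.N.: Elementary Induction on Abstract Structures. North-Holland (1974)
21. Mottet, A.: Promise and infinite-domain constraint satisfaction. In: Proc. of CSL, pp. 41:1–41:19 (2024)
22. Raz, R., McKenzie, P.: Separation of the monotone NC hierarchy. Combinatorica 19(3) (1999)
23. Ruzzo, W.L.: Tree-size bounded alternation. J. Comput. Syst. Sci. 21(2) (1980)
24. Zhou, Y., Cuenca Grau, B., Nenov, Y., Kaminski, M., Horrocks, I.: PAGOdA: Pay-as-you-go ontology query answering using a datalog reasoner. J. Artif. Intell. Res. 54 (2015)

# Appendix

## A Proofs for Section 3

In the proofs of Theorems 1 and 2, let $Q_i=(\mathcal T_i,\Sigma,A_i(x))$.

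**Proof of Theorem 1.** Let $\mathcal B=\mathcal B_{Q_2}$. For a digraph $D$ with a distinguished node $z$, define an ABox $\mathcal B[D,z]$. Its individuals are $*$ and all $(t,v)$ with $t$ a type and $v$ a node of $D$. It contains

- $B(t,v)$ whenever $B(t)\in\mathcal B$;
- $r((t,v),(t',v'))$ whenever $r(t,t')\in\mathcal B$ and $(v,v')$ is an edge of $D$;
- $r((t,z),*)$, $r(*,*)$ and $B(*)$, for all types $t$ and all $r,B\in\Sigma$.

Let $\mathcal B_k$ be this ABox for the path $k\to\dots\to0$ with $z=0$. Write $C|_k$ for the restriction of a tree $C$ to depth at most $k$. Then $C$ matches at $(t,k)$ in $\mathcal B_k$ iff $C|_k$ matches at $t$ in $\mathcal B$.

Put $w_k(t)=\mathsf{con}_{\mathcal B_k}(t,k)$, taken with respect to $Q_1$. By (F1), $w_{k+1}(t)\subseteq w_k(t)$. By (F2), $w_{k+1}$ is obtained from $w_k$ by an operation that does not depend on $k$. The sequence is thus constant from $n=|\mathsf{Ind}(\mathcal B)|\cdot|\mathsf{sub}(Q_1)|$ onwards. There are two cases.

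*Case 1: every type $t$ with $A_1\in w_n(t)$ contains $A_2$.* Let $\varphi$ be the disjunction of all $C|_n$ such that $C$ satisfies $Q_1$. It is finite up to equivalence, and $Q_1\subseteq\varphi$ by (F1). Suppose that such a $C|_n$ matches at $a$ in $\mathcal A$, and let $h:\mathcal A\to\mathcal B$ be a homomorphism. Then $C$ matches at $(h(a),n)$ in $\mathcal B_n$. Hence $A_1\in w_n(h(a))$ and $A_2\in h(a)$. By (F3), $a\in Q_2(\mathcal A)$. Thus $\varphi$ is an interpolant.

*Case 2: some type $t$ has $A_1\in w_n(t)$ and $A_2\notin t$.* Then $A_1\in w_k(t)$ for all $k$. We reduce reachability from $s$ to $z$ in $D$ to the instance $(\mathcal B[D,z],(t,s))$. A path of length $k$ from $s$ to $z$ gives a homomorphism from $\mathcal B_k$ that sends $(t,k)$ to $(t,s)$, so we have a yes-instance. If there is no such path, map $(t',v)$ to $t'$ whenever $v$ is reachable from $s$, and map all other individuals to $\mathsf{sub}(Q_2)$. The latter is a type, realized in the one-element model in which everything holds. In $\mathcal B$, it has all labels and all outgoing edges. The map is therefore a homomorphism, and we have a no-instance by (F3).

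An NL-hard pair has no FO-interpolant. The ABox $\mathcal B_n$ is of exponential size, so the case can be determined in exponential time. ExpTime-hardness already holds for $Q_1=Q_2$ [5]. ∎

**Proof of Theorem 2.** Unless stated otherwise, $\mathsf{con}$ refers to $Q_2$.

"⇐". We describe a linear program whose intensional facts represent stacks of height at most $k+1$. An entry is a pair $(x,c)$, where $x$ is an individual and $c$ is a set of conjuncts of the two forms in (F2). There are finitely many such sets, and they are stored in the predicate name. Starting from the empty stack, a rule may

- push an entry $(x,\emptyset)$;
- add $B$ to the set in the top entry $(x,c)$, if $B(x)$ holds;
- replace the top entry $(y,c)$ with $(x,\{\exists r.\sqcap\,\hat c\})$, if $r(x,y)$ holds, where $\hat c$ is the set of consequences of $c$ in $\mathsf{sub}(Q_2)$;
- replace two top entries $(x,c),(x,c')$ with $(x,c\cup c')$.

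The program returns $x$ if it derives a one-entry stack $(x,c)$ with $A_2\in\hat c$. It is sound for $Q_2$. By (F2), it can evaluate any matching tree of rank at most $k$, since processing a child of maximal rank first keeps the height within $k+1$. By (F1) and the assumption, it contains $Q_1$.

"⇒". Let $\Pi$ be a linear interpolant and $C$ a tree that satisfies $Q_1$. Unfolding a derivation of $\Pi$ gives an ABox $\mathcal O$, an answer $o\in\Pi(\mathcal O)$, and a homomorphism $h:\mathcal O\to C$ that sends $o$ to the root, where the pathwidth of $\mathcal O$ is bounded in terms of $\Pi$ [9, 19]. In particular, $o\in Q_2(\mathcal O)$.

Choose sets $K(v)\subseteq h^{-1}(v)$ top-down. For the root, take $\{o\}$. For a child $v'$ of $v$, consider the successors $b\in h^{-1}(v')$ of elements of $K(v)$, and let $K(v')$ contain one of them for each value of $\mathsf{con}_{\mathcal O}(b)$ that occurs. Then $|K(v)|<2^c$ for $c=|\mathsf{sub}(Q_2)|+1$.

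The nodes $v$ with $K(v)\neq\emptyset$ form a prefix $C'$. Bottom-up induction with (F2) shows that $\mathsf{con}_{\mathcal O}(a)\subseteq\mathsf{con}_{C'}(v)$ for all $a\in K(v)$, so $C'$ satisfies $Q_2$. Selecting one predecessor in $K(v)$ for each element of $K(v')$ turns the union of the sets $K(v)$ into a tree $S$ that is a subgraph of $\mathcal O$.

We claim that if $v$ has rank at least $ci$ in $C'$, then some element of $K(v)$ has rank at least $i$ in $S$. This is clear for $i=0$. For $i>0$, the node $v$ has $2^c$ pairwise incomparable descendants of rank at least $c(i-1)$. By induction, they yield $2^c$ pairwise incomparable elements of $S$ of rank at least $i-1$. Two of these have the same ancestor in $K(v)$, and that ancestor has rank at least $i$.

A tree of rank $i$ has the complete binary tree of depth $i$ as a minor, and the pathwidth of these minors is unbounded. The rank of $C'$ is hence bounded in terms of $\Pi$ and $Q_2$.

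*Decidability.* By (F2) for $Q_1$, we may keep only one child for each role and each set of consequences. It thus suffices to consider trees of a computable bounded outdegree. On these, satisfaction of $Q_1$ and of $Q_2$ is definable in monadic second-order logic (MSO). A prefix $X$ has rank at most $N$ iff there is a $Y\subseteq X$ such that every node has at most one child in $X\setminus Y$ and every chain $Z\subseteq Y$ satisfies $|Z|\le N$.

The condition of the theorem is therefore of the form "there is an $N$ such that all finite trees satisfy $\psi(N)$", where $\psi$ is an MSO-sentence with positive occurrences of atoms $|Z|\le N$. Colcombet and Löding [7] showed that statements of this form are decidable over finite ranked trees. ∎

**Proof of Proposition 1.** Let $\mathcal A$ have $n$ individuals. Write $a\Rightarrow b$ if some $c$ is reachable from $a$ along $\{\ell,r\}^*$ and has both an $\ell\{\ell,r\}^*e$-path and an $r\{\ell,r\}^*e$-path to $b$. Let $P(\mathcal A)$ contain $a$ if $a\Rightarrow^*b$ for some $b$ that satisfies $Z$ or at which a block with at most $n$ exits matches.

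Such a $b$ is an answer to $Q_2$, and answers to $Q_2$ propagate backwards along $\Rightarrow$. Thus $P\subseteq Q_2$.

We show $Q_1\subseteq P$ by induction on derivations. If $a\in Q_1(\mathcal A)$ does not satisfy $Z$, then a block matches at $a$ whose exits are mapped to answers derived earlier. If it has at most $n$ exits, then $a\in P(\mathcal A)$. Otherwise, two exits are mapped to the same $b$. Then $a\Rightarrow b$, and $b\in P(\mathcal A)$ by induction.

An alternating logspace machine can verify $a\in P(\mathcal A)$ with an accepting computation tree of polynomial size. Hence $P$ is in $\mathrm{LogCFL}\subseteq\mathrm{NC}$ [23].

For the lower bound, fix $j\ge1$. Let $C_0$ be a single node labelled $Z$. Obtain $C_{i+1}$ from the block whose binary part is complete of depth $j$ by attaching a copy of $C_i$ at every exit. Then $C_j$ satisfies $Q_1$.

We show by induction on $i\le j$ that every prefix of $C_i$ that satisfies $Q_2$ has rank at least $i$. For $i>0$, there are two ways to derive $B$ at its root. A derivation via $Y$ needs the entire top block, which gives rank at least $j$. A derivation via $B_2$ needs two distinct exits of the top block that satisfy $B$, and both have rank at least $i-1$. As $j$ was arbitrary, Theorem 2 excludes a linear Datalog interpolant. ∎

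## B Proofs for Section 4

**Proof of Lemma 1.** By the Novikov–Boone theorem [6], it is undecidable whether a word $w$ is trivial in a finitely presented group. Add a generator $z$ and the relation $z=w$. Triangulate the presentation complex so that the loop $z$ is a subcomplex, and let $K$ be the barycentric subdivision. All of this is effective.

Every clique in the 1-skeleton of $K$ spans a simplex. The loop $z$ is an induced cycle of length at least six, and it is contractible iff $w$ is trivial. Let $H$ be the 1-skeleton with loops added. Divide $z$ into four consecutive arcs, each with at least one edge, and let $L_1,L_2,U_1,U_2$ be their vertex sets, in this order.

Suppose that $f$ is a filling. Since $L_1\cap U_1=\emptyset$, we have $m\ge1$. After adding a diagonal to each cell of the grid, $f$ is a simplicial map from a disc to $K$. It maps each side into the corresponding arc, and each corner to the common endpoint of two arcs. Arcs are contractible, so the boundary loop is homotopic to $z$. Thus $z$ is contractible.

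Conversely, let $z$ be contractible. Then there is a continuous $g:[0,1]^2\to|K|$ that maps the four sides into the respective arcs. The preimages of the open stars of the vertices cover the square. By Lebesgue's number lemma, there is an $m\ge1$ such that, for each grid point $p=(i/m,j/m)$, the points within maximum-norm distance $1/m$ of $p$ are all mapped into the open star of one vertex. Let $f(i,j)$ be that vertex.

If $|i-i'|\le1$ and $|j-j'|\le1$, then $f(i,j)$ and $f(i',j')$ are both vertices of the least simplex that contains $g(p)$, so they are adjacent. If $p$ lies on a side, then that simplex lies in the corresponding arc. Hence $f$ is a filling. ∎

**Proof of Lemma 2.** The relation $\ll$ is irreflexive. It is also transitive: if $u$ witnesses $a\ll a'$, and $a'\ll a''$, then (C1) gives

$$\lambda(u[a''])\ge\lambda(u[a'])\ge\lambda(u[a])+2.$$

Write $a\sim a'$ if neither $a\ll a'$ nor $a'\ll a$. By definition,

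$$a\sim a'\quad\text{implies}\quad|\lambda(u[a])-\lambda(u[a'])|\le1\ \text{ for all contexts }u.\tag{$*$}$$

Let $Z$ be the connected component of $\mathsf{src}$ in the graph $(V,\sim)$. We claim that $Z$ contains all accessible nodes. Otherwise there is an $(a,b,c)\in R$ with $b,c\in Z$ and $a\notin Z$. Then $a$ is $\ll$-comparable with every element of $Z$, and (C2) yields $\mathsf{src}\ll a$. If $z,z'\in Z$ satisfy $z\ll a$ and $z\sim z'$, then $z'\ll a$, because $a\ll z'$ would imply $z\ll z'$. Hence $z\ll a$ for all $z\in Z$. In particular, $b\ll a$ and $c\ll a$, contrary to (C2).

Since the path system is solvable, there is a sequence

$$\mathsf{src}=v_0\sim v_1\sim\dots\sim v_m=\mathsf{tgt}.$$

Fix $i,j\le m$. As $l$ runs from $0$ to $m$, the integer $\lambda(v_i,v_j,v_l)$ changes by at most one in each step, by $(*)$. By (C3), it starts at a value $\le0$ and ends at a value $\ge0$. So there is a node $c_{ij}$ with $\lambda(v_i,v_j,c_{ij})=0$. Set

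$$f(i,j)=\chi(v_i,v_j,c_{ij})\in V(H).$$

Let $|i-i'|\le1$ and $|j-j'|\le1$. By $(*)$, we have $|\lambda(v_{i'},v_j,c_{ij})|\le1$ and $|\lambda(v_i,v_{j'},c_{ij})|\le1$. Thus $f(i,j)$ and $f(i',j')$ are adjacent by (C4). The boundary conditions follow from (C5). ∎

**Proof of Lemma 3.** Any model of $\mathcal T^*$ becomes a model of $\mathcal T_F$ if we interpret $A$ like $B$ and all other fresh concept names as the whole domain. Hence $Q_F\subseteq Q^*$.

*Point 1.* Interpret $X_0$ as the whole domain. For $i>0$, let $X_i$ hold at the tuples $x$ with $x_i$ accessible, and let $Y_j$ hold at the triples $y$ with $y_j$ accessible. If $\mathcal P$ is not solvable, then leaving $B$ empty gives a model of $\mathcal A_{\mathcal P}$ and $\mathcal T^*$.

For the converse, suppose that $X_i(x)$ is entailed and that $x'_{i'}=x_i=a$. Then $Y_1$ is entailed at the triple $(a,a,a)$ via $s_{(i,i,i)}$, and so $X_{i'}(x')$ is entailed via $r_{(i',i',i')}$. Entailment of $X_i(x)$ therefore depends only on the node $x_i$. It holds for $\mathsf{src}$ by $\top\sqsubseteq X_0$. If it holds for $b$ and $c$, and $(a,b,c)\in R$, then a tuple with $(x_1,x_2,x_3)=(a,b,c)$ shows that it holds for $a$. If $\mathcal P$ is solvable, it thus holds for $\mathsf{tgt}$, and $B(o)$ is entailed.

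*Point 2.* Let $\mathcal I$ be a model of $\mathcal A_{\mathcal P}$ and $\mathcal T_F$. By Point 1 and (6), it suffices to find a tuple in $E^{\mathcal I}$. Suppose that there is none.

Using (1), choose for each triple $y$ a colour $\chi(y)$ with $y\in C_{\chi(y)}^{\mathcal I}$. For a tuple $x$, put $\chi_x(\tau)=\chi(x_\tau)$. The ABox contains $r_\tau(x,x_\tau)$ and $s_\tau(x_\tau,x)$, so (3) shows that $x$ does not satisfy $\overline M_{\tau,\chi_x(\tau)}$. By (2), it satisfies $M_{\tau,\chi_x(\tau)}$. Hence $x$ satisfies $D_{\chi_x}$.

By assumption, $\chi$ violates one of (C1)–(C5). Counting the entries of the contexts that witness $\ll$, a violation of the second part of (C2) involves at most seven nodes. Any other violation involves at most six nodes besides $\mathsf{src}$ and $\mathsf{tgt}$. Place these nodes in positions $1,\dots,7$ of a tuple $x$, with $a,b,c$ in positions $1,2,3$ in the former case. In that case, $G(x)$ holds and $\chi_x$ is not admissible for $\mathcal P_1$. In the other cases, $\chi_x$ is not admissible for $\mathcal P_0$. By (5) or (4), $x\in E^{\mathcal I}$, a contradiction. ∎

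**Proof of Lemma 4.** Let $\lambda$ and $\ll$ refer to $\xi$, and write $\sigma_\tau=\sigma(p_\tau)$. The coefficients of $\sigma$ are positive and sum to four, so

$$\sigma(q^-)-4\le\sigma_\tau\le\sigma(q^+)+4.$$

Both $\sigma(q^-)$ and $\sigma(q^+)$ lie in the interval that defines the level $\lambda(\tau)$, and the three bounded intervals have length 24. This gives the following.

- (a) If $\lambda(\tau')\ge\lambda(\tau)+2$, then $\sigma_{\tau'}>\sigma_\tau+16$.
- (b) If $\lambda(\tau')<\lambda(\tau)$, then $\sigma_{\tau'}<\sigma_\tau+8$.
- (c) If $\lambda(\tau)\ge1$, then $\sigma_\tau\ge8$. If $\lambda(\tau)\le-1$, then $\sigma_\tau<-8$.
- (d) If $\lambda(\tau)=0$, then $|\sigma_\tau|\le16$. If $|\lambda(\tau)|\le1$, then $|\sigma_\tau|\le40$.

For $a,a'\in I$ and a context $u$, the difference $\sigma_{u[a']}-\sigma_{u[a]}$ is either $p_{a'}-p_a$ or twice that number. By (a),

$$a\ll a'\quad\text{implies}\quad p_{a'}>p_a+8.$$

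Together with (b), this proves (C1). It also proves the first part of (C2), because $p_0=0$. The second part is vacuous for $\mathcal P_0$, and for $\mathcal P_1$ it follows from $p_1\le\max(p_2,p_3)+1$. Next,

$$\sigma_{(a,b,0)}=p_a+p_b-2k\le0\qquad\text{and}\qquad\sigma_{(a,b,8)}\ge2p_8-2k\ge-2,$$

so (C3) follows from (c).

Now let $\lambda(\tau)=0$, and let $q=q^+$ be the vector given for $\tau$. The vector $\delta=q+1-p_\tau$ is non-negative. By (d),

$$\delta_1+\delta_2+2\delta_3=\sigma(q)-\sigma_\tau+4\le32.$$

Therefore

$$\xi(\tau)=f(\lfloor q_1/100\rfloor,\lfloor q_2/100\rfloor)\quad\text{with}\quad-1\le q_d-p_{\tau_d}\le31\ \text{ for }d=1,2.\tag{$**$}$$

If $\tau_d=0$, then $q_d\le31$. If $\tau_d=8$, then $k-2\le q_d\le k$. So $\lfloor q_d/100\rfloor$ is $0$ or $m$, respectively, which proves (C5).

Finally, assume the premises of (C4). By (d),

$$|p_{a'}-p_a|=|\sigma_{(a',b,c)}-\sigma_{(a,b,c)}|\le56,$$

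and likewise $|p_{b'}-p_b|\le56$. Let $q$ and $q'$ be the vectors from $(**)$ for $(a,b,c)$ and $(a',b',c')$. Then $|q_d-q'_d|\le56+32<100$ for $d=1,2$. The two colours are thus values of $f$ at grid points that differ by at most one in each coordinate, and so they are adjacent. ∎

**Proof of Lemma 5.** Read $\mathcal T^*$ as a Datalog program. In round $0$, add $X_0(a)$ for all individuals $a$. In each later round, apply all inclusions in parallel. For a concept name $Z$ among the $X_i$, the $Y_j$ and $B$, let $\mathsf{time}(a,Z)$ be the first round in which $Z(a)$ is derived if this is less than $k$, and let it be $k$ otherwise. Then

$$
\begin{aligned}
r_\tau(x,y)\in\mathcal A&\ \Longrightarrow\ \mathsf{time}(x,X_{\tau_j})\le\mathsf{time}(y,Y_j)+1,\\
s_\tau(y,x)\in\mathcal A&\ \Longrightarrow\ \mathsf{time}(y,Y_j)\le\mathsf{time}(x,X_{\tau_j})+1,\\
G(x)\in\mathcal A&\ \Longrightarrow\ \mathsf{time}(x,X_1)\le\max(\mathsf{time}(x,X_2),\mathsf{time}(x,X_3))+1,\\
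r(a,x)\in\mathcal A&\ \Longrightarrow\ \mathsf{time}(a,B)\le\mathsf{time}(x,X_8)+1.
\end{aligned}
$$

Unfolding $k-1$ rounds gives a tUCQ $\varphi\subseteq Q^*$ that returns exactly the individuals $a$ with $\mathsf{time}(a,B)<k$.

Put $q(y)=(\mathsf{time}(y,Y_1),\mathsf{time}(y,Y_2),\mathsf{time}(y,Y_3))$. Define $\mathcal I$ by extending the least model of $\mathcal A$ and $\mathcal T^*$ with

$$
\begin{aligned}
C_\gamma^{\mathcal I}&=\{y\mid\chi_f(q(y))=\gamma\},\\
M_{\tau,\gamma}^{\mathcal I}&=\{x\mid s_\tau(y,x)\in\mathcal A\text{ for some }y\in C_\gamma^{\mathcal I}\},\\
E^{\mathcal I}&=\{x\mid\mathsf{time}(x,X_8)<k-1\},\\
A^{\mathcal I}&=\varphi(\mathcal A),
\end{aligned}
$$

and interpreting $\overline M_{\tau,\gamma}$ as the complement of $M_{\tau,\gamma}^{\mathcal I}$. Inclusions (1) and (2) hold, and the left-hand side of (3) is empty. Inclusion (6) holds by the fourth inequality.

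For (4) and (5), let $x$ satisfy $D_\xi$ but not $E$, and put $p_i=\mathsf{time}(x,X_i)$. Then $p_0=0$ and $p_8\ge k-1$. For each $\tau$, the individual $x$ has an $s_\tau$-predecessor $y^-$ and an $r_\tau$-successor $y^+$, both of colour $\xi(\tau)$. The first two inequalities give

$$q(y^-)-1\le p_\tau\le q(y^+)+1.$$

By Lemma 4, $\xi$ is admissible for $\mathcal P_0$. If $G(x)$ holds, then the third inequality shows that $\xi$ is also admissible for $\mathcal P_1$. Hence (4) and (5) are satisfied. ∎

## C Proofs for Section 5

**Proof of Theorem 4.** Every $(\mathcal{ELU},\mathcal{EL})$-pair reduces to solvability of path systems, since its upper OMQ is in PTime. All PTime-hard pairs of this kind are therefore equivalent. After complementing the property if necessary, we may assume that it fails for them and holds for some proper pair $\Pi=(Q_1,Q_2)$.

Given a frame $F$, rename symbols so that $\Pi$ and $(Q_F,Q^*)$ have none in common. Over the union of their signatures, let

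$$\Pi_F=(Q_1\cup Q_F,\ Q_2\cup Q^*).$$

Each of these unions is expressed by the union of the two TBoxes, with both query concepts included in a fresh query concept. To see this, take a countermodel for each of the two OMQs, sharing only the ABox individuals, and form their union. On the elements that belong to just one of them, make all concept names of the other OMQ true and add loops for all its role names. These elements then satisfy all $\mathcal{ELU}$-concepts over those symbols, so we obtain a common countermodel. Thus $\Pi_F$ is an $(\mathcal{ELU},\mathcal{EL})$-pair.

Suppose that $F$ has a filling, and let $\varphi$ be the interpolant from Theorem 3. The identity reduces $\Pi$ to $\Pi_F$, as $Q^*$ has no answers in the absence of $r$-edges. For the converse, map $(\mathcal A,a)$ to a fixed yes-instance of $\Pi$ if $a\in\varphi(\mathcal A)$, and to its reduct to the signature of $\Pi$ otherwise. This is a reduction because $Q_F\subseteq\varphi\subseteq Q^*$. Hence $\Pi_F$ is equivalent to $\Pi$ and has the property.

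Suppose that $F$ has no filling. The reduct of $\mathcal A_{\mathcal P}$ to the signature of $\Pi$ consists of isolated individuals. These can all be mapped to the distinguished individual of a no-instance of $\Pi$, so none of them is an answer to $Q_2$. By Lemmas 2 and 3, $\mathcal P\mapsto(\mathcal A_{\mathcal P},o)$ is then a reduction to $\Pi_F$. Hence $\Pi_F$ is PTime-hard and does not have the property.

The theorem now follows from Lemma 1. ∎

**Proof of Corollary 1.** If $F$ has a filling, then $(Q_F,Q^*)$ has an interpolant in $\mathcal Q$. Otherwise, every interpolant decides solvability of $\mathcal P$ when evaluated at $(\mathcal A_{\mathcal P},o)$. Under Condition 1, it therefore cannot belong to $\mathcal Q$.

For Condition 2, fix $V$, $\mathsf{src}$ and $\mathsf{tgt}$. Only the assertions $G(x)$ of $\mathcal A_{\mathcal P}$ depend on $R$, and each of them is present iff one particular triple is in $R$. An interpolant in $\mathcal Q$ would thus give monotone circuits of polylogarithmic depth for solvability. But Raz and McKenzie [22] proved that this function, which they call GEN, requires monotone depth $|V|^{\Omega(1)}$.

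In both cases, an interpolant in $\mathcal Q$ exists iff $F$ has a filling. ∎

**Proof of Corollary 2.** Add a fresh role name $r'$ to $\Sigma$, extend $\mathcal T_F$ with $A\sqsubseteq B$ and $B\sqcap\exists r'.B\sqsubseteq\bot$, and keep the query $A(x)$.

Suppose that $F$ has a filling. On a consistent ABox, the model from Lemma 5 also satisfies the two new inclusions, because it interprets $B$ by the certain answers to $Q^*$ and $\varphi\subseteq Q^*$. So $\varphi(\mathcal A)$ is the extension of $A$ in a model. It thus contains all certain answers and only possible ones.

Suppose that $F$ has no filling. As PTime is closed under complement, a first-order reduction maps each path system $\mathcal P$ to a path system $\mathcal P'$ that is solvable iff $\mathcal P$ is not. Take the disjoint union of $\mathcal A_{\mathcal P}$ and $\mathcal A_{\mathcal P'}$, with roots $o$ and $o'$, and add $r'(o,o')$. This ABox is consistent, as can be seen by extending the least model of $\mathcal T^*$ as at the start of the proof of Lemma 3.

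If $\mathcal P$ is solvable, then $o$ is a certain answer. Otherwise $B(o')$ is entailed, and $o$ is not a possible answer. Any query of the required kind is therefore PTime-hard, and so it is not an FO-query. ∎

**Proof of Theorem 5.** *Point 1.* Expand the templates $\mathcal B_{Q^*}$ and $\mathcal B_{Q_F}$ with a unary relation $N$ that holds at the types that do not contain the query concept. Call the results $\mathbb A^*$ and $\mathbb B_F$.

By (F3), a structure $(\mathcal A,N)$ maps to $\mathbb A^*$ iff some model of $\mathcal A$ and $\mathcal T^*$ makes $B$ false on all of $N$. Since $\mathcal T^*$ has least models, this is equivalent to $N\cap Q^*(\mathcal A)=\emptyset$, which can be checked in polynomial time. Likewise, $(\mathcal A,N)$ maps to $\mathbb B_F$ iff some model of $\mathcal A$ and $\mathcal T_F$ makes $A$ false on all of $N$. The first condition implies the second, by the extension of models in the proof of Lemma 3. Applying this to $\mathbb A^*$ itself gives $\mathbb A^*\to\mathbb B_F$.

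If $F$ has a filling, then Lemma 5 shows that $\neg\exists x\,(N(x)\wedge\varphi(x))$ solves the PCSP. Otherwise, by Lemmas 2 and 3, $(\mathcal A_{\mathcal P},\{o\})$ is a no-instance if $\mathcal P$ is solvable and a yes-instance if it is not. As PTime is closed under complement, the PCSP is then PTime-complete.

*Point 2.* As in the proof of Theorem 4, we may assume that the property fails for the PTime-complete problems and holds for some proper $\mathrm{PCSP}(\mathbb A,\mathbb B)$ that is solvable in polynomial time. Take its signature to be disjoint from that of $\mathbb A^*$.

For structures over disjoint signatures, let $\mathbb C\otimes\mathbb D$ have the product of the two domains as its domain, with each relation constraining only its own coordinate. A structure maps to $\mathbb C\otimes\mathbb D$ iff its two reducts map to $\mathbb C$ and $\mathbb D$, respectively. Consider

$$\mathrm{PCSP}(\mathbb A\otimes\mathbb A^*,\ \mathbb B\otimes\mathbb B_F).$$

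It is solvable in polynomial time, and both factors reduce to it by leaving the other relations empty. If $F$ has no filling, it is therefore PTime-complete.

If $F$ has a filling, then it reduces to $\mathrm{PCSP}(\mathbb A,\mathbb B)$: output the reduct if the sentence from Point 1 holds, and a fixed no-instance otherwise. It is then equivalent to $\mathrm{PCSP}(\mathbb A,\mathbb B)$. So it has the property iff $F$ has a filling, which is undecidable by Lemma 1. ∎
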